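\documentclass[aps,onecolumn,amssymb,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\Tra}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\arsinh}{\operatorname{arsinh}}

\begin{document}
\title{Bounding the sample complexity of operator shadows by a difference of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Estimating an expectation value from Pauli measurements is a basic task in quantum
information. Guo, Pan and Rebentrost showed that $\mathcal{O}(\|h\|_1^2/\epsilon^2)$
importance-sampled measurements give accuracy $\epsilon$, where $h$ is the vector of
Pauli coefficients, and they raised the success probability by median boosting.
We prove the theorem and its boosted form together in a few lines. The estimate is the
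rescaled logarithm of a product whose reciprocal has the same form, so the means of
both can be read off, and Markov's inequality finishes the proof. We obtain the same
constant as Hoeffding's inequality, with no variance computation, no median and no
Hoeffding lemma. The simplification concerns the result with its logarithmic dependence
on the failure probability. At one fixed confidence level, a known Chebyshev argument
is about as short as ours.
\end{abstract}

\maketitle

\section{Introduction}

A measurement consumes a copy of a quantum state and returns a random outcome, so the
cost of learning a property is counted in copies. Classical shadows \cite{HKP} choose
the measurements without looking at the observable. When the observable is known in
advance, its Pauli coefficients can guide the choice, as in the direct fidelity
estimation of Flammia and Liu \cite{FL}. Guo, Pan and Rebentrost \cite{GPR} studied
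$\ell_1$-sampling of the coefficients under the name \textit{operator shadow}. Their
Theorem~1 gives accuracy $\epsilon$ with constant success probability from
$\mathcal{O}(\|h\|_1^2/\epsilon^2)$ measurements. Its proof bounds the variance of a
two-level average, applies Chebyshev's inequality, and cites median boosting for a small
failure probability $\delta$. Their Corollary~1, on multiple observables, needs this
boosted form.

Shorter proofs come from measuring each sampled term only once. Morimae, Nagaj and
Schuch \cite{MNS} used this experiment to verify quantum proofs and computed its mean.
Arrasmith \textit{et al.}\ \cite{ACSC} and Hadfield \textit{et al.}\ \cite{HBRM}
computed its variance. Gresch and Kliesch \cite{GK} obtained the sample bound
$2\|h\|_1^2\ln(2/\delta)/\epsilon^2$, which follows from Hoeffding's inequality
\cite{Hoeffding}; see also Ref.~\cite{GTK}. This is the simplest earlier proof of the
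boosted theorem that we know, and its analytic work lies inside the cited inequality.

In this paper, we keep that experiment and remove the analytic work. For an outcome
$x=\pm1$ and any $\eta>0$,
\begin{equation}\label{eq:key}
\bigl(\sqrt{1+\eta^2}+\eta x\bigr)\bigl(\sqrt{1+\eta^2}-\eta x\bigr)=1 .
\end{equation}
A product of such factors and its reciprocal are therefore both affine in each outcome,
and the mean of a single outcome determines their expectations exactly.

The surrounding method is not ours. Applying Markov's inequality to a product is the
Bernstein--Chernoff method (see Ref.~\cite{Mulzer}), and products of affine factors
appear in estimation by betting \cite{WR}. The idea of changing the estimator so that
its exponential moments become easy is due to Catoni \cite{Catoni09,Catoni12}; see also
Minsker \cite{Minsker}. Our contribution is to choose the factor in
Eq.~(\ref{eq:key}) and apply it to this theorem, which we have not seen done elsewhere.
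We claim no new sample bound.

\section{Preliminaries}

We write $[L]=\{1,\dots,L\}$ and $\|h\|_p$ for the $\ell_p$ norm. Measuring a Pauli
string $P$ on a state $\rho$ returns $b\in\{+1,-1\}$ with probability
$(1+b\,\Tra[P\rho])/2$. Thus $\E[b]=\Tra[P\rho]\in[-1,1]$. The measurement is done by
measuring the single-qubit factors of $P$ and multiplying the results.

We use Markov's inequality in the following form: a positive random variable $R$ with
$\E[R]\le e^a$ satisfies
\begin{equation}\label{eq:markov}
\mathbb{P}\bigl[\ln R\ge a+\ln(2/\delta)\bigr]\le\delta/2 .
\end{equation}
We also use $1+y\le e^y$, and $\sqrt{1+\eta^2}\le1+\eta^2/2$, which is checked by
squaring. A formula containing $\pm$ stands for two formulas, one with all upper signs
and one with all lower signs.

\section{Operator shadow in product form}

Let $O=\sum_{i=1}^L h_iP_i$ be an $n$-qubit observable, with Pauli strings $P_i$ and a
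nonzero real coefficient vector $h$. The access model is that of Ref.~\cite{GPR}.

\begin{defn}[$\ell_1$-sampling access]\label{def:access}
Each call returns an independent index $i\in[L]$, drawn with probability
$|h_i|/\|h\|_1$.
\end{defn}

\begin{theorem}[$\ell_1$-sampling operator shadow]\label{thm:main}
Suppose that we have the access of Definition~\ref{def:access}, can query each $h_i$,
know $\|h\|_1$, and hold copies of an unknown state $\rho$. Let $\epsilon>0$ and
$\delta\in(0,1)$. With probability at least $1-\delta$, one can estimate $\Tra[O\rho]$
to additive accuracy $\epsilon$ in at most
\[
T=\left\lceil\frac{2\|h\|_1^2}{\epsilon^2}\ln\frac2\delta\right\rceil
\]
rounds, each using one sample, one query and one Pauli measurement on one copy.
In particular, $\mathcal{O}(\|h\|_1^2/\epsilon^2)$ measurements suffice for any fixed
$\delta$.
\end{theorem}

\begin{proof}
If $\epsilon\ge\|h\|_1$, output $0$ without measuring, since
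$|\Tra[O\rho]|\le\|h\|_1$. Otherwise put $\eta=\epsilon/\|h\|_1$ and
$c=\sqrt{1+\eta^2}$. In round $t$, sample $i$, measure $P_i$ on a fresh copy, and let
$x_t=\pm1$ be the outcome times $\sign(h_i)$. The $x_t$ are independent, with mean
\begin{equation}\label{eq:mean}
m=\sum_{i=1}^L\frac{|h_i|}{\|h\|_1}\sign(h_i)\Tra[P_i\rho]
 =\frac{\Tra[O\rho]}{\|h\|_1}.
\end{equation}
Let $R=\prod_{t=1}^T(c+\eta x_t)$. By Eq.~(\ref{eq:key}),
$R^{-1}=\prod_{t=1}^T(c-\eta x_t)$. All factors are positive and $c\le1+\eta^2/2$, so
\begin{equation}\label{eq:product}
\E\bigl[R^{\pm1}\bigr]=(c\pm\eta m)^T\le e^{T(\eta^2/2\pm\eta m)} .
\end{equation}
Apply Eq.~(\ref{eq:markov}) to $R$ and to $R^{-1}$, and note that
$\ln(2/\delta)\le T\eta^2/2$. With probability at least $1-\delta$, both inequalities
$\pm\ln R<T(\eta^2\pm\eta m)$ hold, that is,
\[
\left|\frac{\ln R}{\eta T}-m\right|<\eta .
\]
Hence $S=\|h\|_1\ln R/(\eta T)$ is within $\epsilon$ of $\Tra[O\rho]$.
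\end{proof}

The product never has to be computed. Equation~(\ref{eq:key}) gives
$\ln(c+\eta x_t)=x_t\ln(c+\eta)=x_t\arsinh\eta$. So $S$ is the usual sample mean
multiplied by the fixed number $\arsinh(\eta)/\eta$, and Algorithm~\ref{alg:main} needs
only an integer counter.

\begin{figure}[htbp]
\begin{algorithm}[H]
\caption{Rescaled $\ell_1$-sampling operator shadow\label{alg:main}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\Require{The access of Theorem~\ref{thm:main}, $\epsilon\in(0,\|h\|_1)$,
$\delta\in(0,1)$}
\State $\eta\gets\epsilon/\|h\|_1$, \ $T\gets\lceil2\ln(2/\delta)/\eta^2\rceil$, \
$K\gets0$
\For{$t=1$ to $T$}
\State Draw $i$ as in Definition~\ref{def:access} and query $h_i$
\State Measure $P_i$ on a fresh copy of $\rho$, obtaining $b\in\{+1,-1\}$
\State $K\gets K+\sign(h_i)\,b$
\EndFor
\Ensure{$S=\|h\|_1K\arsinh(\eta)/(\eta T)$}
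\end{algorithmic}
\end{algorithm}
\end{figure}

\subsection{Generalization to multiple observables}

The sample bounds in Corollaries~1 and~2 of Ref.~\cite{GPR} now follow with no boosting
step. Let $O_j=\sum_ih_i^jP_i^j$ for $j\in[M]$, assume the access of
Theorem~\ref{thm:main} for each $j$, and put $H=\max_j\|h^j\|_1$.

\begin{corollary}[Multiple observables]
With probability at least $0.99$, all $M$ values $\Tra[O_j\rho]$ can be estimated to
accuracy $\epsilon$ from $\mathcal{O}(M\log(2M)H^2/\epsilon^2)$ copies.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:main} for each $j$ with $\delta=1/(100M)$, and add the failure
probabilities.
\end{proof}

\begin{corollary}[Linear combination of observables]
Given a nonzero $w\in\mathbb{R}^M$, with probability at least $0.99$ the value
$\sum_jw_j\Tra[O_j\rho]$ can be estimated to accuracy $\epsilon$ from
$\mathcal{O}(\|w\|_1^2H^2/\epsilon^2)$ copies.
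\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm:main} allows repeated Pauli strings, so it applies to
$\sum_{j,i}w_jh_i^jP_i^j$. The coefficients have $\ell_1$ norm
$\sum_j|w_j|\|h^j\|_1\le\|w\|_1H$. To sample a pair $(j,i)$, draw $j$ with probability
proportional to $|w_j|\|h^j\|_1$, then call the sampler of $O_j$.
\end{proof}

\section{Comparison with earlier proofs}

Every proof computes a mean as in Eq.~(\ref{eq:mean}). We compare what comes afterwards,
counting the proofs of any cited tail bounds. Table~\ref{tab:compare} gives a summary.

\subsection{Proofs by Hoeffding's inequality}

The route of Refs.~\cite{GK,GTK} rests on Hoeffding's lemma. For a sign $x$ with mean
$m$, it states that
\begin{equation}\label{eq:hoeffding}
\E[e^{\theta x}]=\cosh\theta+m\sinh\theta\le e^{m\theta+\theta^2/2}
\qquad(\theta\in\mathbb{R},\ |m|\le1).
\end{equation}
The usual proof takes the logarithm, differentiates twice, bounds the second derivative
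uniformly in $m$ and $\theta$, and applies Taylor's theorem. Independence and Markov's
inequality are then used as in our proof.

The lemma takes work because $m$ has the coefficient $\sinh\theta$ on the left and
$\theta$ on the right. That mismatch comes from insisting on the plain sample mean.
Rescaling the output by $\theta/\sinh\theta$ lets us keep $\eta=\sinh\theta$ on both
sides, which is Eq.~(\ref{eq:product}). The lemma then drops out, with no loss in the
constant.

\subsection{Proofs by Chebyshev's inequality}

The variance of $x_t$ is $1-m^2$ \cite{ACSC,HBRM}, so Chebyshev's inequality bounds the
failure probability of the plain mean by $1/(T\eta^2)$. This already simplifies the
computation in Ref.~\cite{GPR}. For the statement at a fixed $\delta$ alone, it is about
as short as our proof, and we do not claim to shorten it. Its sample bound, however,
grows as $1/\delta$. Reaching $\log(1/\delta)$ takes a second stage: form batches, take
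the median of their means, and prove a binomial tail bound for the number of bad batches.
Our proof has no second stage.

\subsection{Proofs by Catoni's method}

Catoni \cite[Propositions~2.1 and~2.2]{Catoni12} and Minsker
\cite[Theorem~3.1]{Minsker} control averages of $\psi(\eta x_t)$ for any nondecreasing
$\psi$ with
\[
-\ln(1-y+y^2/2)\le\psi(y)\le\ln(1+y+y^2/2).
\]
Together with Eq.~(\ref{eq:mean}), their results also imply Theorem~\ref{thm:main}, and
our estimator is the member $\psi=\arsinh$ of their family. For this member and for sign
outcomes, both $e^{\pm\psi(\eta x)}$ equal $c\pm\eta x$. The proof therefore needs no
influence function or envelope, and the two expectations are computed exactly.

\begin{table}[H]
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Route & Ingredients besides independence and Markov & Cost in $\delta$\\
\hline\hline
Ref.~\cite{GPR} & two-level variance, median, binomial tail bound
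 & $\mathcal{O}(\log(2/\delta))$\\ \hline
Chebyshev \cite{ACSC,HBRM} & variance of one round, variance of a sum
 & $1/\delta$\\ \hline
Hoeffding \cite{GK,GTK} & Hoeffding's lemma, Eq.~(\ref{eq:hoeffding})
 & $2\ln(2/\delta)$\\ \hline
This work & Eq.~(\ref{eq:key}), $c\le1+\eta^2/2$, $1+y\le e^y$
 & $2\ln(2/\delta)$\\ \hline
\end{tabular}
\end{center}
\caption{Comparison of proofs. Up to rounding, the number of copies is the last column
times $\|h\|_1^2/\epsilon^2$.}
\label{tab:compare}
\end{table}

\section{Conclusion}

The operator shadow theorem, including its boosted form, follows from the mean of one
measurement, a difference of squares and Markov's inequality. The only change to the
known single-shot algorithm is a fixed rescaling of its output.
Appendix~\ref{app:l2} shows that the same argument proves the $\ell_2$-sampling theorem
of Ref.~\cite{GPR}.

\appendix

\section{$\ell_2$-sampling in product form}\label{app:l2}

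\begin{defn}[$\ell_2$-sampling access]\label{def:l2}
Each call returns an independent index $i\in[L]$, drawn with probability
$h_i^2/\|h\|_2^2$.
\end{defn}

\begin{theorem}[$\ell_2$-sampling operator shadow]
Suppose that we have the access of Definition~\ref{def:l2}, can query each $h_i$, know
$v=L\|h\|_2^2$, and hold copies of $\rho$. Let $\epsilon>0$ and $\delta\in(0,1)$. With
probability at least $1-\delta$, one can estimate $\mu=\Tra[O\rho]$ to additive accuracy
$\epsilon$ from at most $T=\lceil2v\ln(2/\delta)/\epsilon^2\rceil$ Pauli measurements.
\end{theorem}

\begin{proof}
If $\epsilon\ge\sqrt v$, output $0$, since $|\mu|\le\|h\|_1\le\sqrt v$. Otherwise, in
round $t$ sample $i$, measure $P_i$ on a fresh copy with outcome $b$, and put
$Y_t=b\|h\|_2^2/h_i$. Summing over the indices with $h_i\ne0$ gives $\E[Y_t]=\mu$ and
$\E[Y_t^2]\le v$. Let $\lambda=\epsilon/v$ and
\[
R=\prod_{t=1}^T\Bigl(\sqrt{1+\lambda^2Y_t^2}+\lambda Y_t\Bigr).
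\]
Each factor is positive, and changing the sign of $Y_t$ inverts it. By independence and
$\sqrt{1+\lambda^2Y_t^2}\le1+\lambda^2Y_t^2/2$,
\[
\E\bigl[R^{\pm1}\bigr]\le(1+\lambda^2v/2\pm\lambda\mu)^T
\le e^{T\lambda(\epsilon/2\pm\mu)} .
\]
Since $\ln(2/\delta)\le T\lambda\epsilon/2$, applying Eq.~(\ref{eq:markov}) to $R$ and
$R^{-1}$ gives $|\ln R/(\lambda T)-\mu|<\epsilon$ with probability at least $1-\delta$.
\end{proof}

\end{document}
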